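# Characterizing Mergeable Inductive Learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union of two learnable classes of recursive functions need not be learnable, and the same is true for sets of descriptions in uniform learning. This paper asks which sets of learning problems can be added to *every* learnable set. For uniform identification in the limit and for uniform behaviourally correct identification, a set has this property relative to all oracles iff it has both a confident learner and a reliable learner. The same holds in Gold's classical model, and the same condition characterizes merging with learners given as black boxes. If the program of the other learner is available, reliability is no longer necessary. Without oracles and without effectivity, mergeability is $\Pi^0_5$-, $\Pi^0_6$- or $\Pi^0_7$-complete, depending on the model.

## 1 Introduction

Inductive Inference studies algorithms which find a program for a recursive function from a growing list of its values. In Gold's model EX [8] the hypotheses must converge to one correct program. In the model BC [2] they only have to be correct from some point on. One of the oldest results in the field is that learnability is not preserved by unions [2, 4]. The functions whose first value is a program for themselves are learnable, and so are the functions which vanish almost everywhere, but no learner handles both classes.

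Zilles [17, 18] studies unions in uniform learning, where a meta-learner also receives a description of the class to be learned. She asks which properties of learning problems make unions learnable, and gives sufficient conditions, essentially ways of telling two description sets apart. Her strong separations rest on description sets which can be added to any uniformly learnable set. For the classical model, Jain, Kötzing and Stephan [9] ask which classes can be added to every learnable class. They separate the effective from the non-effective version of this property and give a sufficient criterion for the effective one. Apsītis et al. [1] determine which patterns of learnable unions can occur among finitely many classes. A necessary and sufficient condition for being compatible with all learnable sets does not seem to be known in either model.

The main result below is such a condition. A learner is *confident* if it always converges, and *reliable* if it never converges to a wrong program. In the example above the first class has a confident learner and the second has a reliable one. It turns out that the lack of one of these two kinds of learners is the only obstacle. A set of problems has both iff it can be merged with every learner given as a black box, and iff it can be added to every learnable set relative to every oracle. The last property involves no effectivity, since the learner for the union may depend on the oracle and on the other set in any way. Both equivalences are proved for uniform EX-learning, uniform BC-learning and classical EX-learning. For classical BC-learning only the first one is obtained.

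Two further results show that black boxes and oracles cannot be dropped from this statement. First, there is a set without any reliable learner which can still be merged effectively with every learner given by its *program*. Hence the criterion of [9] is not necessary for effective merging. Second, plain mergeability is $\Pi^0_5$-complete in Gold's model, so it is not equivalent to the existence of learners with any $\Pi^0_4$ property. Its exact complexity is determined in the other three models as well. For comparison, the learnability problems classified by Beros [3] lie at most at level $\Sigma^0_5$.

The proofs use several known techniques: amalgamation of programs [5, 6], selection of a converging learner as in [13], locking arguments [4], forcing with $\Pi^0_1$ classes [11], conditions resembling almost disjoint coding [10], and Friedberg's maximization of states [7]. Hypotheses always refer to a fixed acceptable numbering. Consistency and mind change bounds are not considered.

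## 2 Preliminaries

For recursion theory see [15]. $\mathcal R$ is the set of total recursive functions, and $\tau$ is a fixed acceptable numbering. A *program for* $f$ is a number $p$ with $\tau_p=f$. As in [17], $(\varphi^b)_{b\in\mathbb N}$ is an acceptable enumeration of all partial-recursive numberings, and $b$ is a *description* of the recursive core $\mathcal R_b=\{\varphi^b_i\mid i\in\mathbb N\}\cap\mathcal R$.

Let $f[t]=(f(0),\dots,f(t))$. Inclusion between sequences and partial functions means inclusion of graphs. A program $p$ is *refuted on* $f[t]$ if, for some $y\le t$, $\tau_p(y)$ halts within $t$ steps with a value other than $f(y)$. For a finite set $D$, the program $\mathrm{am}(D)$ runs all programs in $D$ in parallel and returns the first value found.

A *learner* is a two-place partial-recursive function $S$. For $x=(b,f)$ let $x[t]=(b,f[t])$. The learner *EX-succeeds* on $x$ if all hypotheses $S(x[t])$ are defined and converge to a program for $f$. It *BC-succeeds* on $x$ if they are all defined and almost all are programs for $f$. From now on $I\in\{\mathrm{EX},\mathrm{BC}\}$, and success means $I$-success. A class $U\subseteq\mathcal R$ belongs to $I$ if some learner succeeds on $(0,f)$ for all $f\in U$.

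**Definition 1.** *In the* uniform setting *a* problem *is a description $b$ with $\mathcal R_b\in I$, and its* instances *are the pairs $(b,f)$ with $f\in\mathcal R_b$. In the* classical setting *a problem is a function $f\in\mathcal R$, and its only instance is $(0,f)$. A learner* solves *a problem iff it succeeds on all its instances. A set of problems is* solvable *iff one learner solves all its members.*

Thus the solvable sets form the class $\mathrm{suit}_\tau(I,I)$ of [17] in the uniform setting, and the class $I$ in the classical setting. Every single problem is solvable. A set of problems is *$A$-solvable* if it is solved by a learner using the oracle $A$. Problems, descriptions and hypotheses are never relativized.

## 3 The Merging Model

**Definition 2.** *A set $B$ of problems is*

1. mergeable *iff $B\cup B'$ is solvable for every solvable $B'$,*
2. absolutely mergeable *iff $B\cup B'$ is $A$-solvable for every oracle $A$ and every $A$-solvable $B'$,*
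3. effectively mergeable *iff a program of any learner $T$ can be effectively transformed into a program of a learner solving $B$ and all problems solved by $T$,*
4. black-box mergeable *iff there is an oracle machine $\Theta$ such that, for every total learner $T$, $\Theta^T$ solves $B$ and all problems solved by $T$.*

A time $t$ is a *lapse* of $S$ on $x=(b,f)$ if $S(x[t])\ne S(x[t+1])$ in case $I=\mathrm{EX}$, and if $\tau_{S(x[t])}\not\subseteq f$ in case $I=\mathrm{BC}$. The lapses can be enumerated from $x$.

**Definition 3.** *A total learner is* confident on $x$ *iff it has only finitely many lapses on $x$. It is* reliable on $x$ *iff it succeeds on $x$ or has infinitely many lapses on $x$. It is* confident *(*reliable*) iff it is so on all instances of all problems.*

For classical EX-learning these are confidence [14] in its weak form [16] and reliability on $\mathcal R$ [4, 13]. For reliable BC-learning compare [12].

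The following normal form allows both criteria to be treated at once. A *proposer* $W$ is a machine which, given $b$ and access to $f$, enumerates a set $W(b,f)$ of programs. $W(x[t])$ is the finite part enumerated within $t$ steps, during which only $f[t]$ is read. Let $W_0,W_1,\dots$ be a standard list of all proposers. Proposers with an additional oracle are defined in the same way.

**Definition 4.** *Let $Z\subseteq\mathbb N$ and $x=(b,f)$. For $I=\mathrm{EX}$ every element of $Z$ is a* fault*. For $I=\mathrm{BC}$ the faults are the $p\in Z$ with $\tau_p\not\subseteq f$. The set $Z$ is* stable *on $x$ iff it has finitely many faults, and* complete *on $x$ iff it contains a program for $f$. A proposer $W$ is stable (complete) on $x$ iff $W(x)$ is. It* succeeds *on $x$ iff it is both.*

Let $\#W(x[t])$ be the number of faults visible at time $t$. For EX this is $\operatorname{card}W(x[t])$, and for BC it is the number of programs in $W(x[t])$ refuted on $f[t]$. Note that EX-stability implies BC-stability.

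**Lemma 1.** *The following transformations are effective, use only input-output behaviour, and relativize.*

1. *Each learner $S$ yields a proposer succeeding wherever $S$ does. If $S$ is total, the proposer is stable wherever $S$ is confident and complete wherever $S$ is reliable.*
2. *Each proposer $W$ yields a total learner succeeding wherever $W$ does. This learner is confident wherever $W$ is stable and reliable wherever $W$ is complete.*

*Proof.* 1. Enumerate all hypotheses of $S$ on $x$ and, for each lapse $t$, the numbers $0,\dots,t$. Finitely many lapses give a stable set, and infinitely many give $\mathbb N$.

2. If $\#W$ increases at time $t$, return a program $\ge t$ which contradicts $f(0)$. Otherwise return $\mathrm{am}(D_t)$, where $D_t$ consists of the programs in $W(x[t])$ not refuted on $f[t]$. If $W$ is unstable on $x$, there are infinitely many lapses. If $W$ is stable, then eventually $D_t$ contains only programs for subfunctions of $f$, and for EX it is eventually constant. So there are finitely many lapses. If $W$ is also complete, $\mathrm{am}(D_t)$ is a program for $f$ for almost all $t$. □

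The union of finitely many proposers is stable if all of them are, and complete if one of them is. There is a dual operation.

**Lemma 2.** *For each effective, finite or infinite list $V_0,V_1,\dots$ of proposers there is a proposer $\bigwedge_kV_k$ which is stable on $x$ if some $V_k$ is, and complete on $x$ if all $V_k$ are. This is effective in the list and relativizes.*

*Proof.* Let $m(t)=\min_k\,(k+\#V_k(x[t]))$, and let $k(t)$ be the least index attaining the minimum. At time $t$ enumerate $V_{k(t)}(x[t])\cup\{0,\dots,m(t)\}$. The function $m$ is non-decreasing. If no $V_k$ is stable, $m$ is unbounded and the result is $\mathbb N$. Otherwise $m$ is bounded, so $k(t)$ converges to some $k^*$ with $V_{k^*}$ stable. The result is then the union of $V_{k^*}(x)$ and a finite set. □

Any proposer can be *patched* to solve finitely many given problems, without changing stability or completeness on the instances of other problems. In the uniform setting this is a case distinction on $b$. In the classical setting, enumerate programs for the given functions, and start the original proposer once $f$ is seen to differ from all of them.

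## 4 A Characterization of Mergeable Sets

First consider the union of two given sets.

**Proposition 1.** *Let $B'$ be solvable. Then $B\cup B'$ is solvable iff $B$ is solved by a learner confident on all instances of $B'$, and by a learner reliable on all instances of $B'$.*

*Proof.* A total learner for $B\cup B'$ has both properties. Conversely, let $C$ and $M$ be the proposers obtained from the confident and the reliable learner, and let the proposer $T$ solve $B'$. Consider

$$C\cup(M\wedge T).\tag{1}$$

On an instance of $B$, $C$ succeeds, and $M\wedge T$ is stable because $M$ is. On an instance of $B'$, $T$ succeeds and $M$ is complete, so $M\wedge T$ succeeds, while $C$ is stable. In both cases (1) succeeds. □

Here $C$ and $M$ depend on $B'$. The main theorem says when this dependence can be removed.

**Theorem 1.** *Consider the following statements about an arbitrary set $B$ of problems.*

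(a) *$B$ is solved by a confident learner and by a reliable learner.*

(b) *$B$ is black-box mergeable.*

(c) *$B$ is absolutely mergeable.*

*All three are equivalent for uniform* EX*-learning, uniform* BC*-learning and classical* EX*-learning. For classical* BC*-learning,* (a) *and* (b) *are equivalent and imply* (c).

Formula (1) uses $T$ only as a black box and also works if $T$ has an oracle. So (a) implies (b) and (c).

For the converse implications an oracle is built by approximation. A *system* consists of an oracle proposer $T$, a preordered set of *conditions* $q$, and non-empty sets $[q]$ of oracles. It must satisfy the following, where $N$ is any oracle proposer and $N_q(x):=\bigcup_{A\in[q]}N^A(x)$.

- If $q'\le q$ then $[q']\subseteq[q]$. If $q_0\ge q_1\ge\cdots$ then $\bigcap_n[q_n]\neq\emptyset$.
- If $p\in N_q(x)$, there is $q'\le q$ such that $p\in N^A(x)$ for all $A\in[q']$.

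A condition $q$ *requires* $x$ if $x$ is an instance of a problem which belongs to $B$ or is solved by $T^A$ for all $A\in[q]$. It *defeats* $N$ if it requires some $x$ such that

(i) $N_q(x)$ is not complete on $x$, or

(ii) $N_{q'}(x)$ is unstable on $x$ for all $q'\le q$.

Call $q$ *safe* for $N$ if no $q'\le q$ defeats $N$. In that case

$$\text{if } q'\le q \text{ requires } x,\text{ then } N_{q'}(x)\text{ is complete and } N_{q''}(x)\text{ is stable for some } q''\le q'.\tag{2}$$

**Lemma 3.** *If $B$ is absolutely mergeable, then in every system some condition is safe for some oracle proposer.*

*Proof.* Assume the contrary, and build a descending sequence of conditions. In step $n$, first pass to a condition defeating the $n$-th oracle proposer, with witness $x_n$. Then consider each $m\le n$ such that the $m$-th proposer was defeated by (ii). Descend further until, for all remaining oracles, it enumerates at least $n$ faults on $x_m$. This is possible by (ii) and the second property of systems.

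Let $A$ lie in all the sets $[q]$ obtained, and let $B'$ be the set of problems solved by $T^A$. With oracle $A$, the $n$-th proposer fails on $x_n$, which is an instance of $B\cup B'$. By Lemma 1, $B'$ is $A$-solvable and $B\cup B'$ is not. □

*Proof of* (b) ⇒ (a)*, and of* (c) ⇒ (a) *in the uniform setting.*

*Definition of the system.* Oracles are functions $A:\mathbb N^2\to\mathbb N$. For $x=(b,f)$ let
$$T^A(x)=\bigcup_t W_{A(b,t)}(x[t]).$$
If $A(b,t)=e$ for almost all $t$, then $T^A$ succeeds on $(b,f)$ whenever $W_e$ does.

A condition is a pair $q=(\beta,H)$. Here $\beta$ is a partial function on $\mathbb N^2$ whose domain consists of finitely many points and finitely many full columns $\{b\}\times\mathbb N$. These columns are called *frozen*, and $\beta$ is eventually constant on each of them. $H$ is a finite set of numbers of columns which are not frozen. Let $(\beta',H')\le(\beta,H)$ iff $\beta'\supseteq\beta$ and $H'\supseteq H$. Let $[q]$ be the set of total extensions of $\beta$. *End definition.*

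This is a system, because computations use only finite parts of the oracle. Conditions are finite objects, their order is decidable, and $N_q$ is a proposer obtained effectively from $q$.

Under (c), Lemma 3 yields $N$ and a safe condition $q=(\beta,H)$.

Under (b), let $N^A$ result from applying $\Theta$ to $T^A$, with the conversions of Lemma 1. For recursive $A$, $N^A$ solves $B$ and everything solved by $T^A$. Suppose a condition $(\beta',H')$ defeats $N$ with witness $x$. In case (i), extend $\beta'$ by zeros. In case (ii), alternately define the next undefined point and search for a finite extension producing a new fault on $x$. This search is effective because $x$ is recursive. Either way $N^A$ fails on $x$ for a recursive $A\supseteq\beta'$, a contradiction. So $q=(\emptyset,\emptyset)$ is safe.

In both cases call $x=(b,f)$ *free* if column $b$ is not frozen in $q$ and $b\notin H$. On free instances define
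$$C=\bigwedge\{N_{q'}\mid q'\le q\},\qquad M=\bigwedge\{N_{q'}\mid q'\le q,\ \text{column } b\text{ is not frozen in }q'\}.$$
Let $x=(b,f)$ be a free instance of some problem, and let $W_e$ solve that problem.

*Property 1. $C$ is stable on $x$.* Freezing column $b$ with final value $e$ gives a condition below $q$ which requires $x$. By (2), some $N_{q''}$ with $q''\le q$ is stable on $x$.

*Property 2. $M$ is complete on $x$.* Let $q'=(\beta',H')\le q$ leave column $b$ unfrozen. Replace $H'$ by $H$ and freeze column $b$ with final value $e$. The resulting condition $q''\le q$ requires $x$, and $N_{q''}(x)\subseteq N_{q'}(x)$. By (2), $N_{q'}$ is complete on $x$.

*Property 3. If $x$ is an instance of $B$, then $C$ is complete and $M$ is stable on $x$.* Now all conditions require $x$, so all $N_{q'}$ with $q'\le q$ are complete on $x$. Moreover, (2) applied to $(\beta,H\cup\{b\})$ gives a stable $N_{q''}$ such that column $b$ is not frozen in $q''$.

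Under (b) all instances are free. In the uniform setting only finitely many problems have instances which are not free, and these can be patched. Lemma 1 now gives (a). □

In the classical setting there is only one column, so this argument does not derive (a) from (c). The oracle has to be organized along the functions themselves. The difficulty is that $N$ may converge only after $T^A$ has been committed to converge on certain other recursive functions, and a learner cannot search through programs of total functions. The remedy is to allow commitments along arbitrary sequences and to use compactness.

*Proof of* (c) ⇒ (a) *for classical* EX*-learning.* Write $f$ for the instance $(0,f)$. Let $\hat f=0^{f(0)}10^{f(1)}1\cdots\in2^\omega$, and let $\hat f|d$ be its prefix of length $d$.

*Definition of the system.* Oracles are sets $A$ of binary strings. $T^A(f)$ enumerates $0,\dots,L$ whenever $\hat f|L\in A$. A tuple $\xi\in(2^\omega)^r$ *avoids* a set of strings if none of them is a prefix of a coordinate of $\xi$. A *stem* is a set $\alpha$ of strings of length less than some number $\ell$, given together with this *height* $\ell$. An oracle, or a stem of height at least $\ell$, *extends* $\alpha$ if it agrees with $\alpha$ on the strings of length less than $\ell$.

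A condition is a triple $q=(\alpha,P,H)$ where

- $\alpha$ is a stem,
- $P\subseteq(2^\omega)^r$ is a non-empty $\Pi^0_1$ class, for some $r\ge0$,
- $H\subseteq\mathcal R$ is finite, and no tuple in $P$ has a coordinate $\hat h$ with $h\in H$.

Let $[\alpha,\xi]$ be the set of oracles $A$ extending $\alpha$ such that $\xi$ avoids $A\setminus\alpha$. Let $[q]=\bigcup_{\xi\in P}[\alpha,\xi]$. Finally, $(\alpha',P',H')\le(\alpha,P,H)$ iff $\alpha'$ extends $\alpha$, $H'\supseteq H$, and every tuple in $P'$ begins with a tuple in $P$ which avoids $\alpha'\setminus\alpha$. *End definition.*

The sets $[q]$ are non-empty, decrease with $q$, and are compact as projections of compact sets. Suppose $p\in N^A(f)$ with $A\in[q]$. Take a stem $\alpha'$ of $A$ which extends $\alpha$ and covers the computation, and keep only the tuples of $P$ avoiding $\alpha'\setminus\alpha$. This verifies the second property of systems. By Lemma 3 there are $N$ and a safe condition $q=(\alpha,P,H)$, say with $P\subseteq(2^\omega)^r$.

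Let $N_{\alpha',\xi}(f)=\bigcup_{A\in[\alpha',\xi]}N^A(f)$. For a closed set $P'$ of tuples define
$$V_{\alpha',P'}(f)=\{p\mid\text{for every }\xi\in P',\ N_{\alpha',\xi}(f)\text{ has an element}\ge p\}.$$
This is $\mathbb N$ if $P'$ is empty. The tuples $\xi$ for which $N_{\alpha',\xi}(f)$ has an element $\ge p$ form an open set, effectively in $\alpha'$, $p$ and $f$, since a witness is a stem whose new strings $\xi$ avoids. By compactness, $V_{\alpha',P'}(f)$ can be enumerated from $f$ whenever $P'$ is given as a $\Pi^0_1$ class relative to $f$.

*Claim.* Let $q'=(\alpha',P',H')\le q$ and $f\in\mathcal R$.

1. If $q'$ requires $f$, then $V_{\alpha',P'}(f)$ is complete.
2. If $f\notin H'$ and no tuple in $P'$ has the coordinate $\hat f$, then some $q''\le q'$ requires $f$, and $V_{\alpha',P'}(f)$ is complete.

Let $p$ be the least program for $f$. If the first assertion fails, the tuples $\xi\in P'$ with $N_{\alpha',\xi}(f)\subseteq\{0,\dots,p-1\}$ form a non-empty class $P''$. It is $\Pi^0_1$ because $f$ is recursive. Then $(\alpha',P'',H')$ defeats $N$ by (i), which is impossible.

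For the second assertion, compactness gives $L\ge p$, at least the height of $\alpha'$, such that all tuples in $P'$ avoid $\hat f|L$. Let $\alpha''=\alpha'\cup\{\hat f|L\}$, of height $L+1$, and let $q''=(\alpha'',P'\times\{\hat f\},H')$. Then $q''\le q'$. Every $A\in[q'']$ contains $\hat f|L$ and no longer prefix of $\hat f$, so $q''$ requires $f$. Since $[\alpha'',(\xi,\hat f)]\subseteq[\alpha',\xi]$ for each $\xi\in P'$, the first assertion for $q''$ gives $p\in V_{\alpha',P'}(f)$. This proves the Claim.

For $\alpha'$ extending $\alpha$, $r'\ge r$, $d\in\mathbb N$ and a finite set $G$ of functions, let $P(\alpha',r',d,G)$ consist of the $r'$-tuples which avoid $\{\hat h|d\mid h\in G\}$ and begin with a tuple in $P$ avoiding $\alpha'\setminus\alpha$. Define proposers without oracle by
$$C(f)=\bigwedge_{\alpha',r',d}V_{\alpha',P(\alpha',r',d,H)}(f),\qquad M(f)=\bigwedge_{\alpha',r',d}V_{\alpha',P(\alpha',r',d,H\cup\{f\})}(f).$$
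Every non-empty class $P'$ occurring here yields a condition $(\alpha',P',H)\le q$. So $C$ is complete on $B$ by Claim 1, and $M$ is complete on $\mathcal R\setminus H$ by Claim 2.

Stability rests on the following observation. Suppose $q''=(\alpha'',P'',H'')\le q$, $G\subseteq H''$, and $N_{q''}(f)$ is finite. Any $\xi\in P''$ lies in $P(\alpha'',r'',d,G)$ for large $d$, where $r''$ is the length of $\xi$. Hence $V_{\alpha'',P(\alpha'',r'',d,G)}(f)$ is finite.

Fix $\xi^*\in P$. Call $f\in\mathcal R$ *exceptional* if $f\in H$ or $\hat f$ is a coordinate of $\xi^*$. Let $f$ not be exceptional. Choose $d$ such that $\xi^*$ avoids $\hat f|d$, and let $P_f$ consist of the tuples in $P$ avoiding $\hat f|d$. By Claim 2, some condition below $(\alpha,P_f,H)$ requires $f$. So (2) and the observation with $G=H$ show that $C$ is stable on $f$. If $f\in B$, then $(\alpha,P_f,H\cup\{f\})$ requires $f$. So (2) and the observation with $G=H\cup\{f\}$ show that $M$ is stable on $f$.

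Patching the finitely many exceptional functions and applying Lemma 1 gives (a). This completes the proof of Theorem 1. □

The sufficient criterion in [9] asks for a single learner which, on every recursive function, converges either to a correct program or to a sign "?" of refusal. The two learners in (a) cannot in general be combined in this way.

*Example 1.* Some $U\subseteq\mathcal R$ satisfies (a) for EX, but is not learned by any such single learner.

*Proof.* Let $Q_0,Q_1,\dots$ be an effective list of total functions from finite sequences to $\mathbb N\cup\{?\}$ which contains a delayed copy of every recursive function of this type. Build $g_j$ in steps, starting with $\sigma=(j)$. If $Q_j(\sigma)={?}$, append $0$ to $\sigma$. Otherwise search for an extension $\sigma'$ with $Q_j(\sigma')\ne Q_j(\sigma)$, and replace $\sigma$ by $\sigma'$. Let $U$ consist of the total $g_j$ built with only finitely many searches.

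Returning a program for $g_{f(0)}$ is a confident learner for $U$. Let $M$ enumerate this program. Let it also enumerate $0,\dots,t$ whenever, at time $t$, the construction of $g_{f(0)}$ is searching or its result so far contradicts $f[t]$. Then $M(f)$ is finite for $f\in U$ and equals $\mathbb N$ otherwise. So $U$ has a reliable learner.

Suppose $Q_j$ converges on each recursive function to "?" or to a correct program. Then every search terminates, since otherwise $Q_j$ would converge to one program on two different recursive functions. So $g_j$ is total. As $Q_j$ converges on $g_j$, there are finitely many searches. Hence $g_j\in U$, and $Q_j$ converges on it to "?". □

## 5 Merging without Black Boxes or Oracles

An effectively mergeable set $B$ still has a confident learner. Indeed, if $V_e$ is the result of merging $B$ with $W_e$, then $\bigwedge_eV_e$ solves $B$ and is stable on all instances. (For the link between confidence and effective unions see also [9].) Reliability, however, can be lost.

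**Theorem 2.** *In both settings there is a set which is effectively mergeable for* EX *and for* BC*, but has no reliable learner under either criterion. In particular it is not black-box mergeable.*

**Theorem 3.** *Let classes in the classical setting be given as recursive cores $\mathcal R_b$, and let description sets in the uniform setting be given by $\Pi^0_2$ indices. Then the index set of the mergeable sets is many-one complete for the following levels.*

| | EX | BC |
|---|---|---|
| classical setting | $\Pi^0_5$ | $\Pi^0_6$ |
| uniform setting | $\Pi^0_6$ | $\Pi^0_7$ |

Both proofs diagonalize against reliable learners inside closed sets on which finitely many given learners all fail. Below, $W_e$ applied to a function $f$ means $W_e$ applied to $(0,f)$. For a non-empty finite sequence $\rho$, let $c_e(\rho)$ be the number of programs in $W_e(0,\rho)$ refuted on $\rho$. The function $c_e$ is recursive and monotone, and $W_e$ is BC-stable on $f$ iff $c_e$ is bounded along $f$. Let $\mathrm{cone}(\rho)$ be the set of functions which extend $\rho$ by values in $\{0,1\}$.

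**Lemma 4.** *Let $f$ be a non-isolated member of a set $P$ of functions, let $\rho\subseteq f$, and let $W_e$ be complete on $f$. Then some member of $P$ has a prefix $\rho'\supseteq\rho$ with $c_e(\rho')>c_e(\rho)$.*

*Proof.* $W_e$ enumerates a program $p$ for $f$ on some $f[t]\supseteq\rho$. Choose $f'\in P\setminus\{f\}$ extending $f[t]$. Then $p$ is refuted on long prefixes of $f'$, but not on $\rho$. □

**Lemma 5.** *From a non-empty sequence $\sigma$, a number $k$ and a program for $\kappa\in\mathcal R$ one can compute sets $\mathrm{cone}(\sigma)=P_0\supseteq P_1\supseteq\cdots$, each a non-empty finite union of cones, and programs $\gamma_E(s)$ for $E\subseteq\{0,\dots,k\}$ and $s\in\mathbb N$, called* guesses*. Every total function computed by a guess extends $\sigma$, and $P=\bigcap_sP_s$ has the following properties.*

1. *If $\kappa(s)\not\to\infty$, then $P$ is finite.*
2. *If $\kappa(s)\to\infty$, then $P$ has no isolated members, and no $W_e$ with $e\le k$* BC*-succeeds on a member of $P$.*
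3. *If $\kappa(s)\to\infty$, then some $\gamma_E$ converges to a program for a member of $P$.*

*Proof. Construction.* A *tree* is a map $\theta$ from binary strings, called nodes, to finite sequences such that $\theta(w0)$ and $\theta(w1)$ are incomparable extensions of $\theta(w)$. To *shift $w$ by $v$* means to replace $\theta(wu)$ by $\theta(wvu)$, simultaneously for all $u$. This gives a tree whose paths are among the old ones. Put
$$\mathrm{val}_w(\rho)=\sum_{e\le k}\min\{c_e(\rho),|w|\}.$$
Start with $\theta_0(w)=\sigma w$. Stage $s+1$ turns $\theta_s$ into $\theta_{s+1}$ by two actions.

- *Kick.* Shift every node of length $\kappa(s)$ by $0$.
- *Improve.* If there are $w,v$ of length at most $s$ with $\mathrm{val}_w(\theta(wv))>\mathrm{val}_w(\theta(w))$ in the current tree, take the length-lexicographically least such $w$ and shift it by a corresponding $v$.

Let $P_s$ be the set of paths of $\theta_s$. For all nodes $w$ beyond some computable length, $\theta_s(wu)=\theta_s(w)u$ for all $u$. Hence $P_s$ is a finite union of cones. *End construction.*

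Suppose $w$ and its prefixes are kicked only finitely often. Then $w$ is shifted only finitely often, by induction on $|w|$. Indeed, once the proper prefixes have come to rest and the kicks have ceased, each shift of $w$ raises $\mathrm{val}_w(\theta(w))$, which is at most $(k+1)|w|$.

*Property 1.* Let $m$ be the least value which $\kappa$ takes infinitely often. The nodes shorter than $m$ come to rest. Afterwards the $2^m$ sequences $\theta_s(w)$ with $|w|=m$ only grow, and they grow without bound. So $\operatorname{card}P\le2^m$.

*Property 2.* All nodes come to rest. So $\theta=\lim_s\theta_s$ is a tree and $P$ is its set of paths. In particular $P$ has no isolated members. Let $E(w)=\{e\le k\mid c_e(\theta(w))<|w|\}$. Then

$$c_e(\theta(wv))=c_e(\theta(w))\quad\text{for all } e\in E(w)\text{ and all }v.\tag{3}$$

Otherwise $w$ could be improved at almost every stage, so $w$ or an earlier node would be shifted infinitely often.

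Let $W_e$, $e\le k$, be BC-stable on $f\in P$. Then $e\in E(w)$ for a sufficiently long $w$ with $\theta(w)\subseteq f$. By (3) and Lemma 4, $W_e$ is not complete on $f$.

*Property 3.* To define $\gamma_E(s)$, look for the least node $w$ of length at most $s$ with $\{e\le k\mid c_e(\theta_s(w))<|w|\}=E$. If there is none, return a fixed program for the empty function. Otherwise let $t\le s$ be the last stage at which $w$ or one of its prefixes was shifted, or $t=0$ if there is none. Return the following program, which depends only on $(w,t,E)$.

> Put $s_0=t$. For $l=1,2,\dots$ search for the first $s_l\ge s_{l-1}$ such that $\rho_l:=\theta_{s_l}(w0^l)$ satisfies $c_e(\rho_l)\ge|w|+l$ for all $e\in\{0,\dots,k\}\setminus E$. On input $y$ return $\rho_{y+1}(y)$.

Choose $E$ maximal under inclusion among the sets $E(w)$. Then $\gamma_E$ converges, with final parameters $w$ and $t$ such that $E(w)=E$. By (3) and maximality, $E(w0^l)=E$ for all $l$.

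Assume inductively that $s_{l-1}$ exists and that no $w0^i$ with $i<l$ is improved after stage $s_{l-1}$. From then on $\theta_s(w0^l)$ only grows, because a kick at some $w0^i$ replaces it by $\theta_s(w0^{l+1})$. Since $E(w0^l)=E$, the stage $s_l$ exists, and $\theta(w)\subseteq\rho_l\subseteq\theta(w0^l)$. Each summand of $\mathrm{val}_{w0^l}(\rho_l)$ already has its final value: by the choice of $s_l$ if $e\notin E$, and by (3) if $e\in E$. So $w0^l$ is not improved after stage $s_l$, which completes the induction. The final guess therefore computes $\bigcup_l\theta(w0^l)\in P$. □

*Definition of the jobs.* Job $j$ has four parameters, given effectively in $j$: an index $i_j$, a sequence $k_j(0),k_j(1),\dots$, a function $\kappa_j\in\mathcal R$ and an r.e. set $Z_j$. It works in rounds, starting with $\sigma_0=0^j1$.

Round $n$ runs the construction of Lemma 5 for $(\sigma_n,k_j(n),\kappa_j)$. The round ends at the first stage $s>|\sigma_n|$ such that

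- more than $n$ elements of $Z_j$ are enumerated within $s$ steps, and
- some member of $P_s$ has a prefix $\rho$ of length $s$ with $c_{i_j}(\rho)>c_{i_j}(\sigma_n)$.

Then $\sigma_{n+1}\supseteq\rho$ is chosen with $\mathrm{cone}(\sigma_{n+1})\subseteq P_s$. The job *finishes* if all rounds end, and otherwise it *stalls*. The partial-recursive function $g_j=\bigcup_n\sigma_n$ is total iff the job finishes.

Number the stages of all rounds consecutively as *steps*. Let $Y_{j,t}$ and $\gamma_{j,E}(t)$ be the current set $P_s$ and the current guesses at step $t$. For finite $E\not\subseteq\{0,\dots,k_j(n)\}$ the guess is the fixed program for the empty function. Then $Y_j=\bigcap_tY_{j,t}$ equals $\{g_j\}$ if the job finishes, and equals the set $P$ of the last round otherwise.

Form a numbering consisting of $g_j$ and, for all $E$ and $t$, the function computed by $\gamma_{j,E}(t)$, restricted to those $y$ for which neither the round nor this guess changes between steps $t$ and $t+y$. Let $F_j$ be its recursive core. If the job finishes, $F_j=\{g_j\}$. If it stalls, $F_j$ is the finite set of total functions computed by limits of convergent sequences $\gamma_{j,E}$.

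Finally, let $b_0<b_1<\cdots$ be a recursive sequence with $\mathcal R_{b_j}\supseteq F_j$, and with equality whenever job $j$ finishes. Put
$$B=\{g_j\mid j\text{ finishes}\}\ \text{(classical setting)},\qquad B=\{b_j\mid j\text{ finishes}\}\ \text{(uniform setting)}.$$
*End definition.*

For a proposer $T$ let $T^\circ=T$ in the classical setting. In the uniform setting let $T^\circ(0,f)=T(b_j,f)$ if $0^j1\subseteq f$, and let $T^\circ(0,f)$ be empty if there is no such $j$.

**Lemma 6.** *If job $j$ finishes, then $W_{i_j}$ is not* BC*-stable on $g_j$. If it stalls, $Z_j$ is infinite and $\kappa_j(s)\to\infty$, then $W_{i_j}$ is incomplete on some member of $F_j$.*

*Proof.* The first assertion holds because $c_{i_j}(\sigma_n)$ increases with $n$. Suppose the job stalls in round $n$. By Lemma 5, $F_j$ contains a non-isolated member of $Y_j$. If $W_{i_j}$ were complete on it, Lemma 4 with $\rho=\sigma_n$ would show that the round ends. □

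**Lemma 7.** *Let $T$ be a proposer and $G$ an r.e. set containing all finishing jobs. Assume that for each stalling $j\in G$:*

- *in the uniform setting, $T$ fails on $(b_j,f)$ for some $f\in\mathcal R_{b_j}$,*
- *for classical* EX*-learning, $T$ fails on all members of $Y_j$,*
- *for classical* BC*-learning, $T$ fails on all non-isolated members of $Y_j$.*

*Then a proposer solving $B$ and all problems solved by $T$ can be computed from $T$ and $G$.*

*Proof.* In the uniform setting copy $T$ on all descriptions other than the $b_j$. On $b_j$, enumerate a program for $g_j$ and copy $T$ until $j$ appears in $G$.

In the classical setting enumerate a program for $g_j$ once a prefix $0^j1$ of $f$ is seen. At time $t$ enumerate $T(x[t])$, unless such a prefix has been seen, $j$ has appeared in $G$, and $f[t]$ has an extension in $Y_{j,t}$. If $f\in Y_j$ for some $j\in G$, only a finite part of $T(x)$ is copied. Otherwise all of it is copied. This settles the case EX.

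For BC add the following *isolation proposer*. Whenever $f[t]\supseteq0^j1$ has an extension in $Y_{j,t}$, it enumerates a program which acts as follows on input $y$: wait for $t'\ge t$ such that $f[t]$ has extensions in $Y_{j,t'}$ and all of them agree at $y$, then return their common value.

If $f\notin Y_j$, only finitely many programs are enumerated. If $f\in Y_j$, all of them compute subfunctions of $f$. If moreover $f$ is isolated in $Y_j$, one of them computes $f$, by compactness. So the isolation proposer is always BC-stable, and it is complete on the isolated members of $Y_j$. □

*Proof of Theorem 2.* Let $i_j=j$, $k_j(n)=n$, $\kappa_j(s)=s$, $Z_j=\mathbb N$ and $\mathcal R_{b_j}=F_j$. Given $T$, compute $e$ with $W_e=T^\circ$, and let $G$ be the set of jobs which reach round $e$. If $j\in G$ stalls, then by Lemma 5 $W_e$ fails on all members of $Y_j$, and one of these lies in $F_j$. By Lemma 7, $B$ is effectively mergeable under both criteria.

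Suppose a proposer $M$ solves $B$ and is complete on all instances. Choose $j$ with $W_j=M^\circ$. Since $F_j$ is finite, $b_j$ is a problem. So in both settings $W_j$ is complete on $F_j$, and it is BC-stable on $g_j$ if job $j$ finishes. This contradicts Lemma 6. □

*Proof of Theorem 3. Upper bounds.* Let $S_e$ be the total learner obtained from $W_e$. A set is mergeable iff for all $e$ there is $d$ such that

$$S_d\text{ solves this set and every problem solved by }S_e.\tag{4}$$

Given a program of a total function, EX-success on the corresponding instance is the conjunction of a $\Sigma^0_2$ statement (convergence) and a $\Pi^0_2$ statement (each hypothesis is correct or is later changed). BC-success is $\Sigma^0_3$. Quantifying over programs shows that in the classical setting (4) is $\Pi^0_3$ for EX and $\Pi^0_4$ for BC. In the uniform setting these are the bounds for "$S_e$ solves $b$", so (4) is $\Pi^0_4$ or $\Pi^0_5$, respectively. The two leading quantifiers give the stated levels.

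*Hardness.* Let $X\in\Pi^0_{\ell+3}$, where $\ell+3$ is the level claimed. The $\Sigma^0_3$-completeness of cofiniteness [15], relativized to $\emptyset^{(\ell-1)}$, gives a $\Sigma^0_\ell$ predicate $\Lambda$ with
$$a\in X\iff\forall k\ \forall^\infty z\ \Lambda(a,k,z).$$
Note also that every $\Sigma^0_3$ statement can be written as "$\kappa(s)\not\to\infty$". Put it in the form $\exists m\,\exists^\infty s\,R(m,s)$ with $R$ recursive, and let $\kappa(\langle m,s\rangle)$ be $m$ if $R(m,s)$ holds and $m+s$ otherwise.

*Definition of $B$.* Fix $a$. Identify the jobs with the triples $(k,z,i)$ satisfying $i\le z$, and let $i_j=i$ and $k_j(n)=k$. Call the job *harmless* if $\Lambda(a,k,z)$ holds. Unless stated otherwise, $Z_j=\mathbb N$ and $\kappa_j(s)=s$.

- For classical EX-learning ($\ell=2$), let $Z_j$ be finite iff $j$ is harmless.
- For classical BC-learning ($\ell=3$), let $\kappa_j(s)\not\to\infty$ iff $j$ is harmless.
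- In the uniform setting, let $\mathcal R_{b_j}=F_j\cup D_j$ if job $j$ stalls. Here $D_j$ is a recursive core, given effectively in $j$, of functions with $f(0)=2$. If $j$ is harmless, $D_j\notin\mathrm{BC}$. Otherwise a fixed proposer $L$ succeeds on all $(b_j,f)$ with $f\in D_j$.

To add $D_j$ only when the job stalls, include for every $n$ a copy of its numbering, restricted to the arguments $y$ such that round $n$ has not ended within $y$ steps. It remains to construct $D_j$.

For EX ($\ell=3$), $j$ is harmless iff one of certain uniformly r.e. sets $Z_{j,m}$ is infinite. For all $m$ and $p$, list $\tau_p$ with its value at $0$ set to $2$, restricted to the arguments $y<\operatorname{card}Z_{j,m}$. Then $D_j$ is empty if $j$ is not harmless. Otherwise $D_j=\{f\in\mathcal R\mid f(0)=2\}$, which is not in BC by Lemma 5.

For BC ($\ell=4$), $j$ is harmless iff one of certain uniformly recursive functions $\kappa_{j,m}$ tends to infinity. Let $D_j$ consist of the recursive members of the sets $P$ from Lemma 5 for the parameters $((2,m,e),e,\kappa_{j,m})$, where $m,e\in\mathbb N$. A numbering is obtained by restricting each $\tau_p$ to those $y$ for which $\tau_p[y]$ is defined and has an extension in $P_y$. If $j$ is harmless, every $W_e$ fails on a member of $D_j$. Otherwise all these sets $P$ are finite. So $L$ can read $(m,e)$ from $f$ and use the isolation proposer for the corresponding $P$. *End definition of $B$.*

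In each case an index of the required kind for $B$ is computable from $a$.

*Case (i). $a\in X$.* Let $T$ be any proposer, and let $W_e=T^\circ$. Only finitely many jobs with $k<e$ are not harmless.

For classical EX-learning, harmless jobs stall. So the set $G$ of jobs which finish or have $k\ge e$ is recursive. By Lemma 5 it satisfies the assumptions of Lemma 7.

In the other three cases, let $G$ contain all jobs except the finitely many stalling ones which have $k<e$ and are not harmless. Let $j\in G$ stall. If $j$ is harmless, then $Y_j$ is finite in the classical setting, and $\mathcal R_{b_j}\notin\mathrm{BC}$ in the uniform setting. If $j$ is not harmless, then $k\ge e$ and $\kappa_j(s)\to\infty$. So $W_e$ fails on all members of $Y_j$, one of which lies in $F_j$. Again Lemma 7 applies.

Hence $B$ is mergeable.

*Case (ii). $a\notin X$.* Fix $k$ such that $\Lambda(a,k,z)$ fails for infinitely many $z$. For each family $\mathcal E$ of subsets of $\{0,\dots,k\}$ define a proposer $T_{\mathcal E}$. On a function extending $0^j1$ it enumerates all $\gamma_{j,E}(t)$ with $E\in\mathcal E$ and $t\in\mathbb N$. In the uniform setting it runs $L$ if $f(0)=2$.

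Let $j$ be a stalling job with parameter $k$ which is not harmless. Let $\mathcal E$ consist of the sets $E$ for which $\gamma_{j,E}$ converges. Then $T_{\mathcal E}$ solves $b_j$ in the uniform setting, and all members of $F_j$ in the classical setting.

Assume that $B$ is mergeable. For each of the finitely many families $\mathcal E$, take a proposer solving $B$ and everything solved by $T_{\mathcal E}$. Let $M$ be the union of these proposers, and let $W_i=M^\circ$. Then $W_i$ is BC-stable on $g_j$ for all finishing jobs. It is complete on $F_j$ for all stalling jobs with parameter $k$ which are not harmless. Choose $z\ge i$ such that $\Lambda(a,k,z)$ fails. The job $j=(k,z,i)$ has $Z_j$ infinite and $\kappa_j(s)\to\infty$, so it contradicts Lemma 6. Hence $B$ is not mergeable. □

In Gold's model, condition (a) of Theorem 1 is a $\Sigma^0_4$ property of $\mathcal R_b$. Theorem 3 shows that plain mergeability has no $\Sigma^0_5$ characterization, even for classes learnable without mind changes, since the classes used in the proof are of this kind. It remains open whether (c) implies (a) in Theorem 1 for classical BC-learning.
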